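# Water-filling in the N-user Hierarchical Joint Channel Selection and Power Control Game with a Common Carrier Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical energy efficiency game in which $N\le K$ fully informed users each choose, in turn, one of $K$ carriers and an uncapped transmit power. The energy-optimal SINR $\gamma^*$ is assumed to exceed 1. We solve the game in closed form, at every load, when users see the same carrier gains up to path loss and the spread of these gains is below an explicit threshold (over $10^{84}$ for the usual efficiency function). Users maximize only their own bits per Joule, yet every Stackelberg equilibrium is an orthogonal *water-filling* allocation with SINR floor $\gamma^*$. It maximizes the sum rate subject to that floor and to its own path-loss-weighted total power. Under a stricter spread condition, the same law holds asymptotically at any load below one, when a regular random common profile is multiplied by independent bounded fading. This includes Rayleigh fading clipped only in its top $(\ln K)^3/K$ quantile. For arbitrary gains we find a sharp complexity threshold. Equilibria are greedy if each user's gains vary by a factor below $1+\gamma^*$, and computing them is PSPACE-hard under any fixed bound above $1+\gamma^*$.

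## I. Introduction

Multi-carrier power control has two standard solutions. A transmitter that maximizes rate fills its carriers with power up to a common water level. A transmitter that maximizes bits per Joule picks one carrier and holds a fixed signal-to-interference-plus-noise ratio (SINR) $\gamma^*$ on it [2], [3]. The two are usually presented as opposites [5], [6].

Haddad, Wiecek, Habachi and Hayel [1] showed that two energy efficient users who move in sequence tend to occupy different carriers. Their simulations show good spectral efficiency, with the largest benefit when the users' channels are correlated. They point out the difficulty of solving the game for more users. This leaves open what hierarchy does in a loaded network, where most users cannot have their preferred carrier.

### Contributions

We show that hierarchy can make energy efficient users implement water-filling. The holder of a good carrier raises his power until later users no longer want that carrier. All holders must reach the same level, which is set by the marginal carrier.

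Unless stated otherwise, each user selects one carrier, $N\le K$ and $\gamma^*>1$.

- For a common carrier profile of bounded spread, we determine all equilibrium outcomes for every $N\le K$ (Proposition 2). They are exactly sum-rate optimal for their weighted total power, under the SINR floor $\gamma^*$ (Proposition 8).
- Under a stricter spread condition, water-filling persists within constant factors under moderate individual deviations from the profile (Proposition 4). It persists asymptotically under independent bounded or clipped fading, for regular random profiles and loads below one (Proposition 5).
- Some structure on the gains is needed for an efficient solution unless P = PSPACE. Hardness begins at dynamic range $1+\gamma^*$ (Proposition 6).

### Related Literature and Novelty of the Work

The utility comes from [2] and its multi-carrier form from [3]. Hierarchy was studied on one carrier in [4], and for two users on two carriers in [5]. The closest work is [1], which treats two users and $K$ carriers. The idea that a leader may raise his power to repel the follower is due to [5], [1]. It is a form of entry deterrence [9].

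In [6], algorithms are given for $N$ users, in a model where only predecessors interfere. They keep every SINR at $\gamma^*$, and are certified as exact equilibria when each user gets within a factor $1+\gamma^*$ of his best gain. We treat the regime where this fails and a positive fraction of users must deter their successors.

Sum-rate optimal water-filling equilibria are known for users who maximize rate under power budgets [7]. Our game contains neither a logarithmic utility nor a budget. Large random channel selection games with simultaneous moves are studied in [8], and PSPACE-hardness of other sequential games in [10]. One of our proofs adapts a device from on-line matching, in which layered expanders halve the number of unserved requests at each layer [11].

Sections II and III give the model and the games. Section IV characterizes the equilibria, and Section V evaluates them. Section VI gives numerical values, and Section VII concludes. All proofs are in the Appendix.

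## II. Energy Efficient Wireless Network Model

There are $N\le K$ users. User $n$ has gain $g_n^k>0$ and power $p_n^k$ on carrier $k$. His SINR and utility are

$$\gamma_n^k=\frac{g_n^kp_n^k}{\sigma^2+\sum_{m\ne n}g_m^kp_m^k},\qquad u_n=R_n\frac{\sum_kf(\gamma_n^k)}{\sum_kp_n^k}.$$

The efficiency function $f$ is continuous, nondecreasing and bounded. Put $\varphi(x)=f(x)/x$. We assume that:

- $\varphi(0^+)=0$, and $\varphi$ has a unique maximizer $\gamma^*>1$;
- $\varphi$ is nondecreasing on $(0,\gamma^*]$ and strictly decreasing on $[\gamma^*,\infty)$.

Write $\varphi^*=\varphi(\gamma^*)$. The usual choice $f(x)=(1-e^{-x})^{100}$ qualifies, with $\gamma^*\approx6.47$.

Any gain matrix can be written as

$$g_n^k=\sigma^2a_nb_k\xi_n^k,\qquad 0<\xi_n^k\le1 .$$

Here $a_n$ is a path loss factor, $(b_k)$ is the *common profile*, and $\xi_n^k$ is individual fading. The case $\xi\equiv1$ contains the fully correlated users of [1].

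We use normalized powers $q_n^k=a_np_n^k$ and utilities $v_n=u_n/(R_na_n)$. The total normalized power and total received SNR on carrier $k$ are

$$Q_k=\sum_nq_n^k,\qquad X_k=\sum_nb_k\xi_n^kq_n^k .$$

An allocation is *orthogonal* if no carrier is shared.

## III. The Game Theoretic Formulation

### A. The simultaneous-move game problem

The benchmark is the game of [3], in which all users choose their power vectors at once. Its solution concept is the pure Nash equilibrium.

### B. The hierarchical game problem

Users move in the order $1,\dots,N$. Each knows all gains, observes all earlier moves, and selects one carrier and a positive power. As in [1], powers are uncapped, and users suffer interference from both predecessors and successors.

**Definition 1.** A *Stackelberg equilibrium* is a pure subgame perfect equilibrium of this game.

For two users, the restriction to one carrier is justified in [1, Prop. 2]. Proposition 3 below considers arbitrary power vectors.

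## IV. Characterization of the Stackelberg Equilibrium

**Proposition 1.** *A Stackelberg equilibrium exists for all gains and all $N\le K$.*

For $b,t>0$ define

$$s_t(b)=\max\{\gamma^*,\,b/t-1\},\qquad V_t(b)=b\,\varphi(s_t(b)).$$

The best utility per unit gain of a user who is joined by a successor at SINR $\gamma^*$ is

$$\nu=\sup_{x>0}\frac1x f\!\left(\frac{x}{1+\gamma^*(1+x)}\right)\le\frac{\varphi(1/\gamma^*)}{1+\gamma^*}.$$

Let $\Gamma>1+\gamma^*$ solve $\varphi(\Gamma-1)=\nu$. If $f$ vanishes on $[0,1/\gamma^*]$, then $\nu=0$ and we set $\Gamma=\infty$. For the usual $f$, we have $\nu<10^{-84}$ and $\Gamma>10^{84}$.

In Propositions 2–4, label the carriers so that $b_1\ge\dots\ge b_K$, and put $w=b_N$.

**Proposition 2 (water-filling).** *Let $\xi\equiv1$ and $b_1/w<\Gamma$. In every Stackelberg equilibrium:*

1. *The users occupy $N$ distinct carriers with the largest gains, ties being immaterial.*
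2. *Each occupied carrier has SINR $s_w(b_k)$, that is,*

$$Q_k=\max\left\{\frac{\gamma^*}{b_k},\ \frac1w-\frac1{b_k}\right\}.\tag{1}$$

3. *The holder of carrier $k$ obtains $V_w(b_k)$, and the carriers are taken in nonincreasing order of this value.*

Equation (1) is water-filling at level $1/w$, with a floor that keeps each SINR at least $\gamma^*$.

**Proposition 3 (arbitrary power vectors).** *Under the hypotheses of Proposition 2, let users spread power over any number of carriers. There is a strategy profile with the outcome above under which no user gains by deviating on the path of play. After any other history, a deviation gains at most $\nu b_1$ in normalized utility. In particular, the profile is subgame perfect if $\nu=0$.*

We return to one carrier per user and add individual fading. The next result is deterministic and includes full load.

**Proposition 4 (moderate fading).** *Suppose that all $\xi_n^k\ge1/D$, where $1\le D<\sqrt{\gamma^*}$ and $\varphi(1)b_1<\varphi^*w/D$. Every Stackelberg equilibrium is orthogonal, leaves all carriers with $b_k<w/D$ unused, and satisfies*

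$$\frac{b_k}{Dw}-1\le X_k\le\max\left\{\gamma^*,\frac{Db_k}{w}-1\right\}\quad\text{for all }k.$$

In a large network the fades may be arbitrarily deep. Let $K\to\infty$ with $N/K\to\alpha\in(0,1)$, and assume the following.

**(A1)** The $b_k$ are i.i.d. with a fixed law of finite mean. The number $w>0$ now denotes the quantile with $\Pr(b>w)=\alpha$. Near $w$, the law has a density bounded away from $0$ and $\infty$.

**(A2)** The $\xi_n^k\in(0,1]$ are i.i.d. and independent of the $b_k$, with a law that may depend on $K$. For each fixed $\varepsilon>0$ and all large $K$,

$$\Pr(\xi\ge1-\varepsilon/\ln K)\ge(\ln K)^3/K .$$

**(A3)** Either $f(1)=0$, or $b\le b_{\max}$ almost surely and $\varphi(1)b_{\max}<\varphi^*w$.

Assumption (A2) holds for any fixed law with density bounded below near 1. It also holds for clipped Rayleigh fading $\xi=\min(E,\tau)/\tau$, where $E$ is a unit exponential and $0<\tau\le\ln K-3\ln\ln K$. For the usual $f$, (A3) holds whenever $b_{\max}/w\le10^{19}$.

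**Proposition 5 (independent fading).** *Assume (A1)–(A3), and let $X^*(b)=s_w(b)\mathbf 1\{b>w\}$. For every $\zeta>0$, with probability tending to 1, every Stackelberg equilibrium for every ordering of the users is orthogonal and satisfies*

$$\min_nv_n\ge(1-\zeta)\varphi^*w,\qquad \frac1K\sum_k\left(|X_k-X^*(b_k)|+\left|Q_k-\frac{X^*(b_k)}{b_k}\right|\right)\le\zeta .$$

The difficulty is that early users know the later gains. The carriers left to a user are therefore not independent of his fading. Moreover, one user with no good option can force many predecessors to raise their powers. The proof rules this out for all users at once.

Finally, consider arbitrary gains, with dynamic range $\Delta=\max_{n,k,l}g_n^k/g_n^l$.

**Proposition 6 (complexity threshold).** *Fix $f$.*

1. *If $\Delta<1+\gamma^*$, then in every Stackelberg equilibrium each user takes a best unused carrier at SINR $\gamma^*$.*
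2. *For every $\Delta_0>1+\gamma^*$ there is $c>0$ such that the following problem is PSPACE-hard. Given rational gains with $N\le K$ and $\Delta\le\Delta_0$, distinguish the case where user 1 has SINR $\gamma^*$ in every equilibrium from the case where he has SINR at least $\gamma^*+c$ in every equilibrium.*

Part 1 is elementary and parallels [6, Prop. 3]. It shows that the threshold in part 2 is exact.

## V. Performance Evaluation

### A. Individual Performance Evaluation

*1) Comparison with simultaneous moves.* The benchmark game loses its equilibrium exactly when some SINR in (1) rises above the floor.

**Proposition 7.** *If $\xi\equiv1$ and $b_1\ge\dots\ge b_K$, the simultaneous-move game has a pure Nash equilibrium if and only if $b_1\le(1+\gamma^*)b_N$.*

*2) Leading and following.* In the setting of Proposition 2, normalized utility is nonincreasing along the hierarchy, so moving earlier never hurts. However, $V_w$ need not be monotone. The first user may pass over the best carrier because it costs too much to defend.

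### B. System Performance Evaluation

*1) Spectral efficiency.* For given powers, the sum capacity is $C=\sum_k\log_2(1+X_k)$. An orthogonal allocation attains it with single-user decoding. Call an allocation *admissible* if every user reaches SINR $\gamma^*$ on at least one carrier. Admissible allocations may share carriers and spread power.

**Proposition 8.** *Under the hypotheses of Proposition 2, every equilibrium maximizes $C$ among the admissible allocations whose total power $\sum_kQ_k$ is no larger than its own. Under (A1)–(A3), such allocations exceed the equilibrium value of $C$ by at most $o(K)$, in probability and uniformly over equilibria.*

*2) Energy efficiency.* Deterrence raises rates but consumes energy. Let $E_1(x)=\int_x^\infty e^{-y}y^{-1}dy$.

**Proposition 9.** *Let $\xi\equiv1$ and $\nu=0$. Let the $b_k$ be i.i.d. unit exponentials, with $N/K\to\alpha\in(0,1)$ and $w=\ln(1/\alpha)$. The following hold in probability at equilibrium.*

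1. *The fraction of users with SINR above $\gamma^*$ tends to $\alpha^{\gamma^*}$.*
2. *The spectral efficiency per user satisfies*

$$\frac CN\to\log_2(1+\gamma^*)+\frac{E_1((1+\gamma^*)w)}{\alpha\ln2}.$$

3. *The ratio of $\sum_nv_n$ to its social optimum is at most*

$$\frac{(1+\gamma^*)f(\infty)}{f(\gamma^*)}\cdot\frac w{1+w}+o(1).$$

As $\alpha\to0$, part 2 recovers the value $\log_2(1+\gamma^*)$ of [1]. As $\alpha\to1$, the bound in part 3 tends to zero. Thus the near-optimal energy efficiency observed in [1] for two correlated users does not extend to heavy load.

## VI. Numerical Illustration

The values below are evaluations of the formulas, not simulations. Take the usual $f$, $N=K=4$, $\xi\equiv1$ and $b=(40,10,4,1)$.

| User | Gain $b_k$ chosen | SINR | $Q_k$ | $v_n$ |
|---|---|---|---|---|
| 1 | 10 | 9 | 0.900 | 1.097 |
| 2 | 40 | 39 | 0.975 | 1.026 |
| 3 | 4 | 6.47 | 1.619 | 0.529 |
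| 4 | 1 | 6.47 | 6.475 | 0.132 |

The first two users fill their carriers to the level $Q_k+1/b_k=1$. The simultaneous-move game has no pure equilibrium here.

In Proposition 9 with $\gamma^*\approx6.47$, the spectral efficiency is 2.90 bit/s/Hz at vanishing load, 3.41 at $\alpha=0.9$, and 5.94 at $\alpha=0.99$.

## VII. Conclusion

With a common carrier profile of bounded spread, users who compete in sequence for energy efficiency solve a sum-rate maximization problem. Deterrence supplies the water level, and the result persists in large networks under bounded or clipped independent fading. For arbitrary gains, the game is PSPACE-hard once the dynamic range allows deterrence.

We have not proved Proposition 5 for unclipped Rayleigh fading or at $\alpha=1$. We also do not claim uniqueness of the outcome when users may spread their power.

## Appendix

### A. Preliminary lemmas

At a given history, the *effective gain* of carrier $k$ is $e_k=b_k/(1+X_k)$, where $X_k$ counts only the moves made so far. We describe a move of user $n$ by $(k,s)$, where $s=e_k\xi_n^kq_n^k$ is his SINR before his successors act. The move replaces $e_k$ by $e_k/(1+s)$. His final utility satisfies

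$$v_n\le\xi_n^ke_k\varphi(s)\le\varphi^*e_k,\tag{2}$$

and the first inequality is an equality if no successor joins him.

**Lemma 1.** *(a) Subject to $e/(1+s)\le t$, the function $e\varphi(s)$ has the unique maximizer $s_t(e)$ and maximum $V_t(e)$. Its supremum under the strict constraint is the same.*

*(b) If $e\le(1+\gamma^*)t$, then $V_t(e)=\varphi^*e$. Otherwise $V_t(e)>\gamma^*\varphi^*t$. In all cases,*

$$\varphi^*\min\{e,\gamma^*t\}\le V_t(e)\le tf(\infty)(1+1/\gamma^*).$$

*Proof.* Part (a) follows from the shape and continuity of $\varphi$. If $e\le(1+\gamma^*)t$, then $s_t(e)=\gamma^*$. Otherwise $V_t(e)=tf(s)(1+1/s)$ with $s=e/t-1>\gamma^*$. Since $f(\gamma^*)=\gamma^*\varphi^*$, part (b) follows. ∎

**Lemma 2.** *Fix an equilibrium and a history at which user $n$ moves. Suppose that after every move of $n$ on carrier $k$, each successor obtains at least $\varphi^*t$. Then $v_n\ge\xi_n^kV_t(e_k)$.*

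*Proof.* Let him choose $s$ with $e_k/(1+s)<t$. By (2), a successor on $k$ would get less than $\varphi^*t$, so none joins him. Apply Lemma 1(a). ∎

**Lemma 3.** *A user on carrier $k$ with final SINR at most 1 has $v_n\le b_k\xi_n^k\varphi(1)$. Every shared carrier has such a user.*

*Proof.* If his SNR is $x$ and his SINR is $y\le\min(x,1)$, then $v_n=b_k\xi_n^kf(y)/x\le b_k\xi_n^k\varphi(1)$. On a shared carrier, the user with the smallest SNR has SINR below 1. ∎

### B. Proof of Proposition 1

We use the following case of Harris's theorem [12]. A perfect information game with finitely many stages, compact metric action sets and continuous utilities has a pure subgame perfect equilibrium.

Allow powers in $[0,\infty]$. Set $v_n=0$ if user $n$ has power $0$ or $\infty$, or shares a carrier with an infinite power. With $h=b_k\xi_n^k$ and own power $q$, we have $v_n\le\min\{h\varphi(hq),f(\infty)/q\}$. This tends to zero as $q\to0$ or $q\to\infty$, uniformly in the other moves. The extended utilities are therefore continuous, and the extended game has an equilibrium.

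Every user always has an unused carrier available. Backward induction with Lemma 2 gives each user a positive lower bound on his utility, uniform over histories. Hence nobody ever chooses $0$ or $\infty$, and the equilibrium restricts to the original game. ∎

### C. Proof of Proposition 2

When $\xi\equiv1$, every subgame is a game of the same form, with the effective gains as its profile. We use induction on the number $n$ of users. Write the profile as $e_1\ge\dots\ge e_K$, put $t=e_n$, and assume $e_1/t<\Gamma$. The case $n=1$ is immediate.

Let $n\ge2$. After any first move $(k,s)$, the largest gain is at most $e_1$ and the $(n-1)$-th largest is at least $t$. The induction hypothesis therefore applies. The successors occupy $n-1$ best carriers, one each, with SINRs at least $\gamma^*$. This has three consequences.

(i) If $e_k/(1+s)<t$, then $n-1$ other carriers are strictly better than $k$, so the first user is not joined. By Lemma 1(a), his equilibrium utility is at least $V^*=\max_lV_t(e_l)$.

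(ii) If $e_k/(1+s)>t$, he is joined, because at most $n-1$ carriers have gain above $t$.

(iii) If he is joined, his SINR is at most $s/(1+\gamma^*(1+s))$, so his utility is at most $\nu e_k$. This is strictly less than $V_t(e_k)$, since $\gamma^*\le s_t(e_k)<\Gamma-1$.

By (i) and (iii), he is not joined in equilibrium. By (ii), $e_k/(1+s)\le t$. Thus

$$V^*\le e_k\varphi(s)\le V_t(e_k)\le V^* .$$

It follows that $k$ maximizes $V_t(e_k)$ and that $s=s_t(e_k)$.

By Lemma 1(b), $V_t(e)>\varphi^*t$ for $e>t$, while $V_t(e)=\varphi^*e$ for $e\le t$. So either $e_k>t$, or $e_1=\dots=e_n=e_k=t$. In both cases, the $n-1$ largest gains after the move are $e_1,\dots,e_n$ with one copy of $e_k$ removed, and the smallest of them is still $t$. The successors avoid $k$, and the induction hypothesis gives all three claims. ∎

### D. Proof of Proposition 3

Consider any history with $n$ users left. Sort the carriers by decreasing effective gain. Break ties in favor of the least recently used carrier, with unused carriers first, and then by index. Let $T$ consist of the first $n$ carriers, and let $t$ be the smallest gain in $T$. The strategy takes the first $k\in T$ that maximizes $V_t(e_k)$, with $s=s_t(e_k)$.

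After this move, $k$ ranks behind all of $T\setminus\{k\}$. The next user's set is therefore $T\setminus\{k\}$, and his level is still $t$, as in Appendix C. Hence the remaining users occupy $T$, one each, and the mover obtains $V^*=\max_lV_t(e_l)$.

Now let the mover choose any nonzero power vector. His successors then occupy a set $T'$ of $n-1$ carriers. Consider a carrier $k$ on which he transmits.

- If $k\in T'$, his ratio of $f$ to normalized power there is at most $\nu e_k$, as in (iii).
- If $k\notin T'$, its new gain is at most the $n$-th largest new gain, which is at most $t$. By Lemma 1(a), the ratio is at most $V_t(e_k)$.

A ratio of sums is at most the largest individual ratio, as in [1, Lemma 1]. His utility is thus at most $\max\{V^*,\nu\max_ke_k\}$, so he gains at most $\nu b_1$. On the path of play, $t=w$ and $\max_ke_k<\Gamma t$, so the maximum equals $V^*$. ∎

### E. Proof of Proposition 4

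Put $t=w/D$. At every history, the mover has an unused carrier with $b_k\ge w$. By backward induction and Lemmas 1 and 2, he obtains at least

$$D^{-1}\varphi^*\min\{w,\gamma^*t\}=\varphi^*t .$$

Lemma 3 now gives orthogonality, and (2) shows that carriers with $b_k<t$ are unused.

Applying Lemma 2 to a user's own carrier gives $\varphi(X_k)\ge\varphi(s_t(b_k))$. Hence $X_k\le s_t(b_k)$.

Some user holds a carrier of common gain at most $w$, and so obtains at most $\varphi^*w$. Suppose a carrier had final effective gain above $Dw$. Its gain $e$ when this user moved was at least as large. Lemma 2 would give him at least $D^{-1}\varphi^*\min\{e,\gamma^*w/D\}>\varphi^*w$, a contradiction. Thus $b_k/(1+X_k)\le Dw$ for all $k$. ∎

### F. Proof of Proposition 5

Fix a small $\varepsilon>0$ and set

$$t_0=we^{-5\varepsilon},\quad t_1=we^{2\varepsilon},\quad L=\lceil\log_2K\rceil+1,\quad\eta=e^{-\varepsilon/L}.$$

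We require $\gamma^*t_0\ge t_1$, and $\varphi(1)b_{\max}<\varphi^*t_0$ if $f(1)>0$. We also require the density bounds of (A1) to hold on $[t_0,t_1]$.

Call carrier $k$ *good* for user $n$ if $\xi_n^k\ge\eta$. By (A2), for large $K$ this has probability at least $\pi=(\ln K)^3/K$. Define disjoint layers of carriers:

$$P_0=\{k:b_k\ge we^{-\varepsilon}\},\qquad P_\ell=\{k:\eta^{2\ell+1}\le b_ke^{\varepsilon}/w<\eta^{2\ell}\}\quad(1\le\ell\le L).$$

**Step 1: properties of the gains.** By (A1) and Chernoff bounds, there are constants $\delta,c_0>0$ such that, with probability tending to 1,

$$|P_0|\ge N+\delta K,\qquad\#\{k:b_k\ge we^\varepsilon\}\le N-\delta K,\qquad|P_\ell|\ge c_0K/L\quad(1\le\ell\le L).$$

The constant $\delta$ may be decreased freely. Put $m=\lceil2/(\delta\pi)\rceil=O(K/\ln^3K)$. Conditionally on such a profile, the following also hold with probability tending to 1.

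**(E1)** There is a good pair between any $m$ users and any set of at least $\delta K$ carriers. The same holds with users and carriers exchanged.

**(E2)** For $1\le\ell\le L$ and $1\le u\le m$, any $u$ users together have at least $2u$ good carriers in $P_\ell$.

Indeed, (E1) fails with probability at most $2\cdot4^Ke^{-\pi m\delta K}\le2(4/e^2)^K$. For (E2), take a union bound over the layer, the users, and a set of $2u$ carriers containing all their good ones. Since $2m\le|P_\ell|/2$ for large $K$, the failure probability is at most

$$L\sum_{u\ge1}\left(K^3e^{-\pi c_0K/(2L)}\right)^u .$$

This tends to zero because $\pi K/L$ has order $\ln^2K$.

None of these properties depends on the ordering of the users. Steps 2–4 are deterministic consequences of them.

**Step 2: the last layer stays unused.** A move on $P_\ell$ with $\ell\ge1$ is *irregular* if the mover has an unused good carrier in $P_0\cup\dots\cup P_{\ell-1}$. All other moves are *regular*. Regularity does not depend on the power chosen.

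Consider a history of regular moves, and let $U_\ell$ be the set of users who have moved on $P_\ell$. At least $\delta K$ carriers of $P_0$ are unused throughout the history. None of them is good for a user in $U_1\cup\dots\cup U_L$. By (E1), this union has fewer than $m$ members.

For $1\le\ell<L$, every carrier of $P_\ell$ that is good for a member of $U_{\ell+1}$ has been used by a member of $U_\ell$. By (E2),

$$2|U_{\ell+1}|\le|U_\ell| .$$

Hence $|U_L|<m/2^{L-1}\le m/K<1$. So $P_L$ is unused, and by (E2) every user has a good carrier in it.

**Step 3: a guarantee for every user.** Fix an equilibrium. We claim that after any regular history, all remaining equilibrium moves are regular and each remaining user obtains at least $\varphi^*t_0$.

Argue by backward induction. Let $\ell$ be the first layer in which the mover has an unused good carrier $k$. It exists by Step 2. Every move on $k$ is regular, so the induction hypothesis and Lemma 2 give

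$$v_n\ge\eta\varphi^*\min\{b_k,\gamma^*t_0\}\ge\varphi^*\eta^{2\ell+2}we^{-\varepsilon}\ge\varphi^*t_0 .$$

An irregular move uses a layer $j>\ell$. By (2), it yields strictly less than $\varphi^*\eta^{2\ell+2}we^{-\varepsilon}$. The equilibrium move is therefore regular, which proves the claim.

Consequently, on the equilibrium path,

$$v_n\ge\xi_n^kV_{t_0}(e_k)\quad\text{whenever }k\in P_0\text{ or }k\text{ is the carrier of user }n,\tag{3}$$

where $e_k$ is evaluated just before $n$ moves. By Lemma 3 the outcome is orthogonal. By (2), carriers with $b_k<t_0$ are unused.

**Step 4: the water level.** Apply (3) to a user's own carrier. This gives $\varphi(X_k)\ge\varphi(s_{t_0}(b_k))$. Thus $X_k\le s_{t_0}(b_k)$, with equality if $s_{t_0}(b_k)=\gamma^*$.

Call a carrier *exceptional* if its final effective gain exceeds $t_1$. Such a carrier lies in $P_0$. At least $\delta K$ users hold carriers with $b_k<we^\varepsilon$, and each obtains less than $\varphi^*we^\varepsilon$. If an exceptional carrier were good for one of them, (3) would give him at least $\eta\varphi^*t_1\ge\varphi^*we^\varepsilon$. So no such good pair exists, and by (E1) there are fewer than $m$ exceptional carriers.

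Every nonexceptional carrier with $b_k>t_1$ has $X_k\ge b_k/t_1-1>0$. Either $X_k=s_w(b_k)=\gamma^*$, or both numbers lie in $[b_k/t_1-1,\ b_k/t_0-1]$. Therefore

$$|X_k-X^*(b_k)|\le b_k(1/t_0-1/t_1)=O(\varepsilon)\,b_k.\tag{4}$$

For $b_k<t_0$, both $X_k$ and $X^*(b_k)$ vanish.

**Step 5: convergence.** The carriers not yet covered are the $o(K)$ exceptional ones and those with $b_k\in[t_0,t_1]$. With probability tending to 1, the latter number $O(\varepsilon)K$. On every carrier, $X_k$ and $X^*(b_k)$ are at most $\gamma^*+b_k/t_0$. Since $b$ has finite mean, the largest $m$ gains sum to $o(K)$ in probability. Hence

$$\frac1K\sum_k|X_k-X^*(b_k)|=O(\varepsilon)+o(1).$$

For the transmit powers, we show that most users have $\xi$ close to 1 on their own carrier. Given $\zeta$, choose $B>w$ with $\Pr(b>B)<\zeta$. Split $[w,B]$ into $J$ intervals, on each of which $V_w$ varies by a factor at most $1+\zeta$. Then take $\varepsilon\le\zeta$ so small that, on $[w,B]$,

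$$V_{t_0}\ge(1-\zeta)V_w,\qquad V_{t_1}\le(1+\zeta)V_w ,$$

and take $\delta\le\zeta/J$.

Among the users whose carriers lie in one interval, set aside the last $\lceil\delta K\rceil$, or all of them if there are fewer. Their carriers are unused when the others move. By (E1), all but $m$ of the others have a good carrier $l$ among these. If such a user $n$ holds a nonexceptional carrier $k$, then Lemma 1(a) and (3) give

$$\xi_n^kV_{t_1}(b_k)\ge v_n\ge\eta V_{t_0}(b_l).$$

So $\xi_n^k\ge\eta(1-\zeta)/(1+\zeta)^2=1-O(\zeta)$.

On every used carrier, $Q_k=X_k/(b_k\xi_n^k)=f(X_k)/v_n\le f(\infty)/(\varphi^*t_0)$. Also $X^*(b)/b\le\gamma^*/w$. With (4), the difference $|Q_k-X^*(b_k)/b_k|$ is therefore $O(\zeta)$ on all but $O(\zeta)K$ carriers, and bounded on the rest. Rescaling $\zeta$ completes the proof. ∎

### G. Proof of Proposition 6

**Part 1.** Use backward induction over histories in which all predecessors are alone at SINR $\gamma^*$. Since $\Delta<1+\gamma^*$, every unused carrier offers the mover a higher effective gain than every used one. If he takes a best unused carrier at SINR $\gamma^*$, the induction hypothesis shows that he stays alone. He then attains the largest possible value of the first bound in (2), and no other move does.

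**Part 2.** Deciding the truth of a quantified formula with variables $y_1,\dots,y_r$, first quantifier existential, and matrix $C_1\wedge\dots\wedge C_M$ in conjunctive normal form is PSPACE-complete [13]. We reduce from this problem.

Take $\sigma^2=R_n=1$, and assume without loss of generality that $\Delta_0$ is rational. Fix rationals $\rho<1$ and $G_0<G$ such that

$$\rho^3>\max\{1/2,\ \varphi(1)/\varphi^*\},\qquad1+\gamma^*<G_0<G<\Delta_0,\qquad\varphi(G-1)>\rho\varphi^* .$$

There is one carrier for each literal, one for each clause, and four more named $S_\exists,S_\forall,Z_\exists,Z_\forall$. The *ordinary* users move first, in the order below. The listed carriers are their *options*, and all their other gains equal $1/2$.

| User | Options and gains |
|---|---|
| Variable user $i=1,\dots,r$ | 1 on both literals of $y_i$ |
| Challenger (user $r+1$) | 1 on every clause carrier |
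| Clause user $j=1,\dots,M$ | 1 on $C_j$; $\rho$ on its literals; $\rho^2$ on $S_\exists$ |
| Sweeper $i=1,\dots,r$ | 1 on both literals of $y_i$; $\rho$ on $S_\forall$ |

Team $\exists$ consists of the existential variable users. Team $\forall$ consists of the universal variable users and the challenger. Put $G_i=G_0+i(G-G_0)/(r+2)$.

Two *judges* move last, one for each team $T$. The judge of $T$ has gain $G_i$ on the options of each member $i$ of $T$, gain $G$ on $S_T$, and gain 1 on $Z_T$. These carriers form his *list*. His other gains equal $G/\Delta_0<1$. The instance has polynomial size, $N=K-1$ and $\Delta\le\Delta_0$.

*Legal play.* An ordinary user's move is *legal* if he takes a best unused option with SNR above 1. Interpret the literals left free by the variable users as true. Team $\exists$ *wins* if the challenged clause is true, and team $\forall$ wins otherwise.

In legal play, only the user of the challenged clause loses his clause carrier. If the clause is false, he takes $S_\exists$. If it is true, he takes a literal, and exactly one sweeper is displaced to $S_\forall$. So legal moves always exist, and all literal and clause carriers become occupied. Carrier $S_T$ remains unused exactly when $T$ wins.

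*The judges.* After legal play, the first judge can obtain $\varphi^*$ on his $Z$-carrier, so he stays within his list. The same then holds for the second judge. The lists are disjoint. Hence each judge takes a carrier of highest effective gain in his list, at SINR $\gamma^*$. In particular, the winning team's judge takes $S_T$.

**Claim A.** *After a legal history, every remaining ordinary user moves legally in equilibrium and is not joined.*

Use backward induction. Let $h\ge\rho^2$ be the gain of the mover's best unused option. If he takes it with SNR above $G-1$, later ordinary users avoid him by the induction hypothesis. The judges prefer their $Z$-carriers to his. His equilibrium utility is therefore at least

$$h\varphi(G-1)>\rho h\varphi^*>\max\{\varphi^*/2,\ \varphi(1)\}.$$

This excludes a lower option, a carrier that is not an option, and a used carrier. By Lemma 3, it also excludes an SNR of at most 1. So his move is legal. If a judge joined him, his SINR would fall below 1, which Lemma 3 again excludes.

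Let $T$ be the team with a winning strategy in the formula game. Call a legal history of at most $r+1$ moves *favorable* if $T$ still has a winning strategy and all members of $T$ who have moved used SNR $\gamma^*$.

**Claim B.** *After a favorable history, $T$ wins in equilibrium.*

Use backward induction again. After $r+1$ moves, the winner is fixed. If the mover is not in $T$, his equilibrium move is legal and keeps the history favorable.

Suppose the mover $i$ is in $T$. A winning move at SNR $\gamma^*$ keeps the history favorable. Then $T$ wins, nobody joins him, and he obtains $\varphi^*$, his maximum possible utility. His actual equilibrium move must therefore also have SNR $\gamma^*$.

Suppose $T$ lost after that move. Then $Z_T$ would be the only unused carrier in its judge's list. The judge would see effective gain $G_i/(1+\gamma^*)>1$ on the carrier of $i$. This exceeds his effective gain on $Z_T$ and on the carriers held by earlier members of $T$. He would thus join $i$ or a later ordinary user, contrary to Claim A. This proves Claim B.

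The empty history is favorable. If the formula is true, then $T=\exists$, and the argument above shows that user 1 has SINR $\gamma^*$. If it is false, team $\exists$ loses. By Claim A its judge joins nobody, so he takes $Z_\exists$. The SINR $s$ of user 1 then satisfies $G_1/(1+s)\le1$, which gives $s\ge G_0-1$. Take $c=G_0-1-\gamma^*$. ∎

### H. Proof of Proposition 7

A best response transmits only on carriers of highest effective gain, with SINR $\gamma^*$ on each [3]. Since $\gamma^*>1$, a Nash equilibrium is orthogonal and has $X_k\in\{0,\gamma^*\}$. Some user then transmits on a carrier with $b_k\le b_N$ and obtains at most $\varphi^*b_N$. Moving to carrier 1 would give him at least $\varphi^*b_1/(1+\gamma^*)$. This proves necessity.

Conversely, if $b_1\le(1+\gamma^*)b_N$, assigning the $N$ best carriers at SINR $\gamma^*$ leaves no profitable deviation. ∎

### I. Proof of Proposition 8

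Let $\Lambda(x,b)=\ln(1+x)-wx/b$, and put

$$A(b)=\max_{x\ge0}\Lambda(x,b),\qquad A^*(b)=\max_{x\ge\gamma^*}\Lambda(x,b).$$

The maximizers are $(b/w-1)^+$ and $s_w(b)$. The derivative of $A-A^*$ with respect to $1/b$ is $w[s_w(b)-(b/w-1)^+]\ge0$. Thus $A-A^*$ is nonnegative and nonincreasing in $b$.

Two users cannot both reach SINR $\gamma^*>1$ on one carrier. An admissible allocation therefore has $X_k\ge\gamma^*$ on at least $N$ carriers. Also $Q_k\ge X_k/b_k$, because $\xi\le1$. With the gains sorted in decreasing order,

$$C\ln2-w\sum_kQ_k\le\sum_{k\le N}A^*(b_k)+\sum_{k>N}A(b_k).\tag{5}$$

The allocation of Proposition 2 is admissible and attains equality in (5). An admissible allocation with no more power therefore has no larger $C$.

Under (A1)–(A3), the right side of (5) is $K\,\mathbb E[A^*(b)\mathbf 1\{b>w\}]+o(K)$ in probability, by the law of large numbers. By Proposition 5, the left side has this same expansion uniformly over equilibria, since $\ln(1+x)$ is 1-Lipschitz. The second claim follows. ∎

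### J. Proof of Proposition 9

Since $\Gamma=\infty$, Proposition 2 applies to every profile. The $N$-th largest gain converges in probability to $w=\ln(1/\alpha)$. By the law of large numbers, the fraction of users above the floor tends to $e^{-(1+\gamma^*)w}/\alpha=\alpha^{\gamma^*}$, and

$$\frac CN\to\frac1\alpha\int_w^\infty\log_2\max\{1+\gamma^*,\,b/w\}\,e^{-b}\,db .$$

Part 2 follows from $\int_x^\infty\ln(b/x)e^{-b}db=E_1(x)$.

For part 3, assigning the $N$ best carriers at SINR $\gamma^*$ gives average utility $\varphi^*(1+w)+o(1)$. By Lemma 1(b), every equilibrium utility is at most $wf(\infty)(1+1/\gamma^*)+o(1)$. Dividing gives the bound. ∎
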